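# Threshold rules for stopping a finite Markov chain with unknown transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian optimal stopping of a finite Markov chain with non-negative undiscounted costs. The threshold theorem of Horiguchi and Piunovskiy concerns a two-state chain that cannot return to the state it has left. We extend it to every finite chain, at any state whose running cost is positive and whose holding probability is *a priori* independent of the other parameters. When that probability is the only unknown, we give a sharp bound, valid for all priors, on the delay caused by returns. We also give an explicit formula for the threshold. For a prior with a positive density and almost every running cost, the formula is exact once the number of returns is large enough. Finally, we treat an unknown matrix with dependent entries, when the posterior is concentrated and the decisions in the other states are stable.

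**Keywords:** Markov decision process, unknown transition matrix, Bayesian method, optimal stopping, threshold rule, Sparre Andersen identity

## 1. Introduction

This article deals with a finite Markov chain whose states are seen but whose transition matrix has to be learned. Each step costs money, and so does stopping. We ask when a Bayesian decision maker should stop.

The reduction of such problems to dynamic programming on posterior distributions is classical: see Martin (1967), Rieder (1975), van Hee (1978). For diffusion models with an unknown parameter, see Ekström and Wang (2022).

Horiguchi and Piunovskiy (2013) formulated the undiscounted problem for a general finite chain. Their Theorem 1 solves it, for an arbitrary prior, when there are two states and one is absorbing. The optimal rule stops as soon as the posterior mean of the holding probability exceeds a critical value. Guo et al. (2026) recently found the rule with the best worst-case cost ratio in that two-state model. In both works, leaving the state ends the problem. If the chain can return, information has a value for later visits, and looking one step ahead is no longer enough.

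The same difficulty arises in Bernoulli bandits. The monotonicity argument below is adapted from that theory (Bradt, Johnson and Karlin, 1956; Bellman, 1956; see also Yu, 2011). We also use a ratio of the type introduced by Gittins (1979), whose learning component was studied by Gittins and Wang (1992).

Our other tool is the identity of Sparre Andersen (1954). The link between fluctuation theory and the stopping of random walks goes back to Darling, Liggett and Taylor (1972); for bandit indices, see Noba et al. (2026). A result close in spirit to our Theorem 3 is the formula of Elton (2022) for the Chow–Robbins boundary, which is exact on a set of times of density one.

Section 2 states the problem. In Section 3 we prove the threshold theorem for any finite chain in which the holding probability is independent of the other unknown parameters (Theorem 1). In Sections 4 and 5 those other parameters are known. Theorem 2 gives the best possible prior-free bound on the distance between the optimal threshold and the one-step threshold. Theorem 3 shows that the one-step rule, applied to an explicitly reweighted prior, is eventually exact for priors with a positive density and almost all running costs. Section 6 drops independence and treats concentrated posteriors on the whole matrix, under a stability assumption on the other states (Theorem 4). Section 7 contains examples.

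We are not aware of earlier versions of these four theorems. Theorems 1 and 2 reduce to the rule of Horiguchi and Piunovskiy when no return is possible. We do not obtain a closed form for the threshold after a small number of returns; there we have only two-sided bounds.

## 2. Problem statement

Let $x_0,x_1,\dots$ be a Markov chain on a finite set $S$ with unknown transition matrix $Q$. In state $j$ one either continues and pays $c(j)\ge0$, or stops and pays $C(j)\ge0$. We study the decision in a fixed state $0$ and write $c=c(0)$, $C=C(0)$. Throughout, $c>0$. The cost of a stopping time $\tau$ is

$$J(\tau,Q)=E^Q_0\Big[\sum_{t<\tau}c(x_t)+C(x_\tau)1\{\tau<\infty\}\Big].$$

If $\mu$ is the current distribution of $Q$, put

$$\hat V(\mu)=\inf_{\tau\ge1}\int J(\tau,Q)\,\mu(dQ),\qquad V(\mu)=\min\{C,\hat V(\mu)\}.$$

As the costs are non-negative, the Bellman equation holds, and a policy that attains the minimum in it is optimal (Bertsekas and Shreve, 1978, Chapter 9). So continuing is optimal if $\hat V\le C$, and stopping is the only optimal action if $\hat V>C$.

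Write $Q$ as a pair $(\eta,\theta)$. Here $\eta=Q_{00}$ is the *holding probability*, and $\theta$ consists of the other rows and of the law of the next state given that the chain leaves $0$. A transition from $0$ is a *loop* if it leads to $0$, and an *exit* otherwise. The following assumption is in force in Sections 3–5.

**Assumption 1** *The parameters $\eta$ and $\theta$ are a priori independent. The prior $F$ of $\eta$ satisfies $F((0,1))>0$.*

The second condition only removes the case in which one observation reveals $\eta$. The law of $\theta$ is arbitrary.

After $n$ loops and $k$ exits, the posterior is a product $F^{n,k}\otimes H$, where

$$F^{n,k}(d\eta)\propto\eta^n(1-\eta)^kF(d\eta)$$

and the law $H$ of $\theta$ is not affected by loops. We write $q(F)$ for the mean of $F$, and put $q_{n,k}=q(F^{n,k})$, $G_1F=F^{1,0}$, $G_0F=F^{0,1}$. The letter $K$ denotes finite constants that may change from line to line.

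In the two-state model, where the second state is absorbing and free of cost, only $k=0$ occurs. The theorem of Horiguchi and Piunovskiy (2013) says that one should stop at the first $n$ with $c>C(1-q_{n,0})$. Such an $n$ exists if and only if $c>C(1-q_\infty)$, where $q_\infty$ is the largest point of the support of $F$.

## 3. Dynamic programming approach

Let $f\ge0$ be a bounded function of the law of $\theta$. Denote by $\mathcal Wf(H)$ the least expected cost after an exit, in the problem where a return to $0$ ends the process and costs $f$, evaluated at the posterior of that moment. The operator $\mathcal W$ is monotone and non-expansive in the supremum norm, and $0\le\mathcal Wf\le\max_jC(j)$.

Let $V_t$ be the least cost when at most $t$ continuations in state $0$ are allowed. Then $V_0\equiv C$ and $V_{t+1}=\min\{C,\hat V_t\}$, where, with $q=q(F)$,

$$\hat V_t(F,H)=c+q\,V_t(G_1F,H)+(1-q)\,\mathcal W[V_t(G_0F,\cdot)](H).\tag{1}$$

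A term with zero weight is omitted. The same equation links $\hat V$ and $V$.

An optimal policy continues in state $0$ at most $C/c$ times on average. Forcing it to stop instead of making its $(t+1)$-st continuation there adds at most $C^2/(c(t+1))$ to its cost. Hence $V_t$ decreases to $V$ uniformly. By induction in (1), $V_t$ is weakly continuous in $F$, uniformly in $H$. Therefore $V$ and $\hat V$ are weakly continuous in $F$.

Write $F\preceq F'$ for the likelihood ratio order: $F$ and $F'$ have densities $p,p'$ with respect to a common measure, and $p(y)p'(x)\le p(x)p'(y)$ for $x<y$. This implies $q(F)\le q(F')$. The order is preserved by $G_0$ and $G_1$, and $G_0F\preceq F\preceq G_1F$.

**Lemma 1** *Let $F\preceq F'$ both give positive mass to $(0,1)$. If $\hat V(F',H)\le C$, then $\hat V(F,H)\le\hat V(F',H)$.*

*Proof.* Suppose that $V_t(\cdot,H)$ is non-decreasing in this order for every $H$, as it is for $t=0$. Let $\hat V_t(F',H)\le C$, and put

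$$q'=q(F'),\qquad v_1=V_t(G_1F',H),\qquad v_0=\mathcal W[V_t(G_0F',\cdot)](H).$$

Then

$$v_1\ge V_t(F',H)\ge V_{t+1}(F',H)=c+q'v_1+(1-q')v_0,$$

so $v_1>v_0$. Since $q=q(F)\le q'$, we obtain

$$\hat V_t(F,H)\le c+qv_1+(1-q)v_0\le\hat V_t(F',H).$$

Thus $V_{t+1}(F,H)\le V_{t+1}(F',H)$. This inequality is trivial when $\hat V_t(F',H)>C$. Hence all the $V_t$, and their limit $V$, are monotone. The same calculation, with $V$ in place of $V_t$ and $V_{t+1}$, gives the assertion. ∎

**Theorem 1** *Let Assumption 1 hold.*

*(a) For all $k$ and $H$ there is a threshold $n^*(k,H)\in\{0,1,\dots,\infty\}$ such that continuing in state $0$ is optimal for $n<n^*$, and stopping is the only optimal action for $n\ge n^*$. For fixed $H$, the threshold is non-decreasing in $k$.*

*(b) Let $q_\infty$ be the largest point of the support of $F^{0,k}$. Then $n^*(k,H)=\infty$ if and only if $\hat V(\delta_{q_\infty},H)\le C$, that is, if and only if one would continue knowing that $\eta=q_\infty$.*

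*Proof.* (a) Apply Lemma 1 to $F^{n,k+1}\preceq F^{n,k}\preceq F^{n+1,k}$.

(b) As $n\to\infty$, $F^{n,k}$ converges weakly to $\delta_{q_\infty}$. So $n^*=\infty$ implies $\hat V(\delta_{q_\infty},H)\le C$.

Conversely, assume this inequality. Then $q_\infty<1$, because $\hat V(\delta_1,H)=c+C$. Also $q_\infty>0$ by Assumption 1. Lemma 1, applied to $F^{n,k}\preceq\delta_{q_\infty}$, gives $n^*=\infty$. ∎

Neither $k$ nor $H$ changes during a stay in state $0$. One number, computed on entry, therefore governs the whole stay.

## 4. Bounds for the threshold

In this section and the next, $\theta$ is known and we omit $H$.

For $z\in[0,C]$, let $W(z)$ be the least expected cost after an exit if a return to $0$ ends the process at cost $z$. In that problem it is optimal to stop on entering some subset of $S\setminus\{0\}$. So $W$ is the minimum of finitely many affine functions whose slopes are return probabilities. Put

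$$A=C-W(C).$$

If $A\le c$, then (1) gives $V_t\equiv C$ and $n^*\equiv0$. From now on $A>c$, and we define

$$q^*=1-\frac cA,\qquad\rho=W'(C-),\qquad\bar\rho=\frac{W(C)-W(0)}C.$$

By concavity, $0\le\rho\le\bar\rho\le1-A/C<1$. The numbers $A,\rho,\bar\rho$ come from a finite problem with complete information and do not depend on $c$. If no return is possible, then $\rho=\bar\rho=0$.

The normalized gain from continuing, $L=(C-\hat V)/A$, satisfies

$$L(F)=q^*-q+qL^+(G_1F)+(1-q)\,\varphi\big(L^+(G_0F)\big),\tag{2}$$

where $q=q(F)$ and $\varphi(u)=[W(C)-W(C-Au)]/A$. The function $\varphi$ is convex and piecewise linear, with slopes in $[0,1]$. Hence, for some $u_0>0$,

$$\rho u\le\varphi(u)\le\min\{\bar\rho u,\ \rho u+(u-u_0)^+\}.\tag{3}$$

A *tree* is a set of finite words that contains the empty word and all prefixes of its elements. Here the letters are "loop" and "exit". A word $w$ has $n(w)$ loops, $k(w)$ exits and length $|w|$. For $r\in[0,1)$ put

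$$\pi_\eta(w)=\eta^{n(w)}[r(1-\eta)]^{k(w)},\qquad\Phi_T(\eta)=\sum_{w\in T}\pi_\eta(w),$$

$$L_r(F)=\sup_{T\text{ finite}}\int(q^*-\eta)\Phi_T(\eta)\,F(d\eta).$$

Summing over all words gives

$$1\le\Phi_T(\eta)\le\frac1{(1-\eta)(1-r)},\qquad\text{so}\qquad(q^*-\eta)\Phi_T(\eta)\le\frac1{1-r}.\tag{4}$$

**Lemma 2** *We have $L_\rho\le L\le L_{\bar\rho}$. Moreover, there are a neighbourhood $\mathcal U$ of $q^*$ and a constant $K$ such that $L(F)\le L_\rho(F)+KF(\mathcal U^c)$ for all $F$.*

*Proof.* Restrict the supremum defining $L_r$ to words of length at most $t$. Splitting by the first letter shows that the result is the $t$-th iterate of (2) with $\varphi(u)=ru$, started from $q^*-q$. Likewise, $(C-\hat V_t)/A$ is the $t$-th iterate of (2) itself. So (3) and induction give the first assertion.

Put

$$\ell(\eta)=\frac{(q^*-\eta)^+}{(1-\eta)(1-\bar\rho)},\qquad h=\frac{(\ell-u_0)^+}{1-\rho},$$

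with $\ell(1)=0$. The function $h$ is bounded and vanishes near $q^*$. By (4), $L^+(F)\le\int\ell\,dF$, and Jensen's inequality gives $(L^+(F)-u_0)^+\le(1-\rho)\int h\,dF$. The same holds for the iterates, which do not exceed $L$.

We claim that each iterate of (2) exceeds the corresponding iterate for $r=\rho$ by at most $\int h\,dF$. This is clear for $t=0$. By (3), if it holds at one step, the excess at the next step is at most

$$q\int h\,d(G_1F)+(1-q)\big[\rho+(1-\rho)\big]\int h\,d(G_0F)=\int h\,dF.$$

Letting $t\to\infty$ proves the second assertion. ∎

Each $L_r$ is the function $L$ of an actual model, which we call the *repeated game*. Its states are $0,1,2$, and every exit leads to $1$. From $1$ the chain moves to $0$ with probability $r$, and otherwise to the absorbing state $2$. The costs are $c(1)=c(2)=C(2)=0$ and $C(1)=C$. Then $W(z)=rz$, $A=(1-r)C$ and $\rho=\bar\rho=r$. Any $q^*\in(0,1)$ is obtained by a choice of $c$.

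The next lemma collects known facts on random walks. Consider a countable alphabet whose letters $e$ have weights $\pi(e)\ge0$, of total mass less than $1$, and real increments $\xi(e)$. Extend $\pi$ to words by multiplication and $\xi$ by addition. Let $T_\xi$ be the tree of words all of whose prefixes have $\xi\ge0$.

**Lemma 3** *(a) We have*

$$\sum_{w\in T_\xi}\pi(w)=\exp\Big\{\sum_{|w|\ge1,\ \xi(w)\ge0}\frac{\pi(w)}{|w|}\Big\}.$$

*(b) Let $f$ be strictly increasing, with $\sum_w\pi(w)|f(x+\xi(w))|<\infty$ for all $x$. Then the ratio $\sum_{w\in T}\pi(w)f(\xi(w))\big/\sum_{w\in T}\pi(w)$ is maximal at $T=T_\xi$.*

*(c) If $\sum_e\pi(e)\exp(\lambda\xi(e))<1$ for all $\lambda$ near $0$, then for $f(x)=x$ the maximum equals $\sum_{|w|\ge1}\pi(w)\xi(w)^+/|w|$.*

*Proof.* (a) This is the identity of Sparre Andersen (1954); see Feller (1971), Section XII.7.

(b) Let $b$ be the supremum of the ratio, and put

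$$N(x)=\sup_T\sum_{w\in T}\pi(w)[f(x+\xi(w))-b].$$

The denominators of the ratio are bounded and at least $1$, so $N(0)=0$. Also $N(x)-N(y)\ge f(x)-f(y)>0$ for $x>y$. Therefore $N^+(x)=N(x)1\{x\ge0\}$. Iterating

$$N(x)=f(x)-b+\sum_e\pi(e)N^+(x+\xi(e))$$

from $x=0$ gives $\sum_{w\in T_\xi}\pi(w)[f(\xi(w))-b]=0$, since the remainders are bounded by the tails of an absolutely convergent series.

(c) Apply (a) to the weights $\pi(e)\exp(\lambda\xi(e))$ and take the logarithmic derivative at $\lambda=0$. ∎

Let $p_j(n;\eta)=\binom{n+j-1}{n}\eta^n(1-\eta)^j$, $n\ge0$, be the negative binomial law. For $j\ge1$, counting words gives

$$\sum_{n(w)=n,\ k(w)=j}\frac{\pi_\eta(w)}{|w|}=\frac{r^j}j\,p_j(n;\eta).\tag{5}$$

Let $\Lambda_j(x,y)=\sum_n[p_j(n;x)-p_j(n;y)]^+$ be the total variation distance between two such laws. Define

$$d(r)=\sup_{0<x<q^*<y<1}\ \frac1{\log(y/x)}\sum_{j\ge1}\frac{r^j}j\Lambda_j(x,y),\qquad m(k)=\min\{n:\ q_{n,k}>q^*\},$$

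with $\min\emptyset=\infty$. The number $m(k)$ is the threshold of the one-step rule.

**Theorem 2** *Let Assumption 1 hold, let $\theta$ be known, and let $A>c$.*

*(a) For every prior $F$ and every $k$,*

$$m(k)\le n^*(k)\le m(k)+\lceil d(\bar\rho)\rceil.$$

*(b) For $r\in[0,1)$, we have $d(r)\le\big(\log(1/q^*)\big)^{-1}\sum_{j\ge1}r^j/\sqrt j$.*

*(c) For all $q^*,r\in(0,1)$, the repeated game has a two-point prior for which $m(0)=0$ and $n^*(0)=\lceil d(r)\rceil$.*

*Proof.* (a) By (2), $L(F^{n,k})\ge q^*-q_{n,k}$. This gives the lower bound.

For $0<x<y<1$, apply Lemma 3(b) with $\pi=\pi_y$, $f=\exp$, and the increments $\log(x/y)$ for a loop and $\log((1-x)/(1-y))$ for an exit. Evaluate the numerator and the denominator by Lemma 3(a). Words without exits have $\xi<0$ and contribute nothing, so (5) gives

$$\sup_T\frac{\Phi_T(x)}{\Phi_T(y)}=\exp\Big\{\sum_{j\ge1}\frac{r^j}j\Lambda_j(x,y)\Big\}.\tag{6}$$

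By truncation, finite trees give the same supremum.

Take $r=\bar\rho$, $d=\lceil d(r)\rceil$ and a finite tree $T$, and put $\psi(\eta)=\eta^d\Phi_T(\eta)$. By (6) and continuity, $\psi(x)\le\psi(q^*)\le\psi(y)$ whenever $0\le x\le q^*\le y\le1$. So, if $m=m(k)$ is finite,

$$\int(q^*-\eta)\psi\,dF^{m,k}\le\psi(q^*)(q^*-q_{m,k})\le(q^*)^d(q^*-q_{m,k})<0.$$

The last bound does not depend on $T$. Hence $L_{\bar\rho}(F^{m+d,k})<0$, and Lemma 2 gives $n^*(k)\le m+d$.

(b) The geometric laws with parameters $x$ and $y$ have Hellinger affinity $\alpha=\sqrt{(1-x)(1-y)}/(1-\sqrt{xy})$. As $p_j$ is the law of a sum of $j$ independent geometric variables,

$$\Lambda_j\le\sqrt{1-\alpha^{2j}}\le\sqrt{j(1-\alpha^2)}.$$

Since $\sinh(s)/s$ increases for $s>0$, and $xy<q^*$,

$$\sqrt{1-\alpha^2}=\frac{\sqrt y-\sqrt x}{1-\sqrt{xy}}=\frac{\sinh\big(\frac14\log\frac yx\big)}{\sinh\big(\frac14\log\frac1{xy}\big)}\le\frac{\log(y/x)}{\log(1/q^*)}.$$

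(c) Put $d=\lceil d(r)\rceil-1$, so that $0\le d<d(r)$. By (6), there are $x<q^*<y$ and a finite $T$ with $x^d\Phi_T(x)>y^d\Phi_T(y)$. The law $F$ on $\{x,y\}$ with mean $q^*$ then satisfies $\int(q^*-\eta)\eta^d\Phi_T\,dF>0$. This persists when a little mass is moved from $x$ to $y$. For the new prior, $m(0)=0$ and $L(F^{d,0})>0$, so $n^*(0)\ge d+1$. Part (a) gives equality. ∎

**Remark 1** *By (a), $n^*(k)$ is finite if and only if $q_\infty>q^*$. If no return is possible, then $d(\bar\rho)=0$ and $n^*=m$. In the two-state model $A=C$, and we recover both cases of the rule of Horiguchi and Piunovskiy.*

## 5. Formula for the threshold

From now on the weights $\pi_\eta$ are taken with $r=\rho$. Put $a=q^*/(1-q^*)$ and

$$\Phi(\eta)=\exp\Big\{\sum_{j\ge1}\frac{\rho^j}j\sum_{0\le n\le aj}p_j(n;\eta)\Big\}.\tag{7}$$

Clearly $1\le\Phi\le1/(1-\rho)$. Give a loop the increment $\xi=-1$ and an exit the increment $\xi=a$, and write $T^*=T_\xi$. For a non-empty word, $\xi(w)\ge0$ means $n(w)/|w|\le q^*$. By Lemma 3(a) and (5), $\Phi=\Phi_{T^*}$ on $[0,1)$, and both functions equal $1$ at $\eta=1$. Define

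$$\tilde q(F)=\frac{\int\eta\,\Phi(\eta)\,F(d\eta)}{\int\Phi(\eta)\,F(d\eta)},\qquad\tilde n(k)=\min\{n:\ \tilde q(F^{n,k})>q^*\}.\tag{8}$$

Thus $\tilde n$ is the one-step threshold for the prior proportional to $\Phi\,dF$. In particular, $\tilde q(F^{n,k})$ is non-decreasing in $n$.

We compare $\tilde q$ with the index

$$\gamma(\nu)=\inf_{T\text{ finite}}\frac{\int\eta\,\Phi_T\,d\nu}{\int\Phi_T\,d\nu},$$

which does not depend on $c$. The two are exponentially close when $\nu$ is carried by an interval that avoids simple fractions.

**Lemma 4** *Let $I\subset(0,1)$ be a compact interval that contains $q^*$ and no fraction with denominator at most $t$. Put $\beta=\max_{\eta\in I}[\eta+\rho(1-\eta)]$. If $\nu(I)=1$, then*

$$\tilde q(\nu)-\gamma(\nu)\le\frac{2\beta^t}{1-\beta}.$$

*Proof.* Put $\gamma=\gamma(\nu)\in I$. Let $N$ be the function $L$ of the repeated game with $r=\rho$ and with $\gamma$ in place of $q^*$. Then $N(\nu)=0$, and $|N|\le1/(1-\beta)$ for all laws on $I$.

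Let $1\le|w|\le t$, and let $\nu^w$ be the posterior after $w$. The likelihood $\eta^{n(w)}(1-\eta)^{k(w)}$ is unimodal with mode $n(w)/|w|$, which lies outside $I$.

If $\xi(w)\ge0$, the mode is to the left of $I$. Then $\nu^w\preceq\nu$, and Lemma 1 gives $N(\nu^w)\ge0$.

If $\xi(w)<0$, the mode is to the right of $I$, so $\nu\preceq\nu^w$. Here $N(\nu^w)\le0$, since otherwise Lemma 1 would give $N(\nu)>0$.

So $T^*$ makes optimal decisions down to depth $t$. Iterating (2), we obtain

$$0=\sum_{w\in T^*,\,|w|<t}\int(\gamma-\eta)\pi_\eta(w)\,d\nu+\sum_{w\in T^*,\,|w|=t}N(\nu^w)\int\pi_\eta(w)\,d\nu.$$

The words of length $s$ have total weight at most $\beta^s$. Hence $|\int(\gamma-\eta)\Phi\,d\nu|\le2\beta^t/(1-\beta)$. It remains to divide by $\int\Phi\,d\nu\ge1$. ∎

**Theorem 3** *Let Assumption 1 hold, let $\theta$ be known, and let $A>c$.*

*(a) For every prior and every $k$, $\tilde n(k)\le n^*(k)$.*

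*(b) If $q^*$ is a limit point of the support of $F$ from both sides, then $n^*(k)\le\tilde n(k)+1$ for all large $k$.*

*(c) Fix all the data except $c$, and let $c$ run over $(0,A)$, so that $q^*$ runs over $(0,1)$. For Lebesgue-almost every value $q^*$ at which the distribution function of $F$ has a positive derivative,*

$$n^*(k)=\tilde n(k)\quad\text{for all but finitely many }k.$$

*In particular, if $F$ has a positive density on $(0,1)$, this holds for almost every $c\in(0,A)$.*

*Proof.* (a) If $\tilde q(F^{n,k})\le q^*$, then Lemma 2 and truncation of $T^*$ give

$$L(F^{n,k})\ge\int(q^*-\eta)\Phi\,dF^{n,k}\ge0.$$

For the other parts, write $\hat\eta=n/(n+k)$. The density of $F^{n,k}$ with respect to $F$ is proportional to $\exp\{-(n+k)\mathcal K(\hat\eta,\eta)\}$, where $\mathcal K$ is the Kullback–Leibler divergence between Bernoulli laws. We shall use the standard bounds

$$2(\eta-\hat\eta)^2\le\mathcal K(\hat\eta,\eta)\le\frac{(\eta-\hat\eta)^2}{\eta(1-\eta)}.\tag{9}$$

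(b) Near $q^*$, the functions $\Phi_T$ and their first two derivatives are bounded uniformly in $T$, because the total weight of the words of length $s$ decays geometrically in $s$.

The logarithmic derivative of $\pi_\eta(w)$ at $q^*$ is $-\xi(w)/q^*$. By Lemma 3(b), $T^*$ therefore minimizes $\Phi_T'(q^*)/\Phi_T(q^*)$. Consequently, $\psi_T=\eta\,\Phi_T/\Phi$ satisfies

$$\psi_T'(q^*)\ge\Phi_T(q^*)/\Phi(q^*)\ge1-\rho.$$

Shrink the neighbourhood $\mathcal U$ of Lemma 2 to an open interval, with end points in $(0,1)$, on which $\psi_T'\ge(1-\rho)/2$ for all $T$. On this interval,

$$(q^*-\eta)\,\eta\,\Phi_T\le\psi_T(q^*)(q^*-\eta)\Phi-\tfrac{1-\rho}2(\eta-q^*)^2.$$

Outside it, the left side exceeds the first term on the right by at most a constant, by (4).

Take $\mu=F^{\tilde n(k),k}$, so that $\int(q^*-\eta)\Phi\,d\mu<0$. Integrate, take the supremum over $T$, and apply Lemma 2 to $G_1\mu$:

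$$q(\mu)\,L(G_1\mu)\le-\frac{1-\rho}2\int_{\mathcal U}(\eta-q^*)^2\,d\mu+K\mu(\mathcal U^c).\tag{10}$$

If $k\to\infty$ and $\hat\eta$ tends to a point $y\in(0,1)$ of the support, then $F^{n,k}\to\delta_y$ by (9), and so $\tilde q(F^{n,k})\to y$. Take such points close to $q^*$ on both sides, and use monotonicity in $n$. It follows that $\tilde n(k)$ is finite for large $k$, and that $\tilde n(k)/(\tilde n(k)+k)\to q^*$.

Now choose a compact interval $B\subset\mathcal U\setminus\{q^*\}$ with $F(B)>0$, so close to $q^*$ that

$$\max_B\mathcal K(q^*,\cdot)<\inf_{\mathcal U^c}\mathcal K(q^*,\cdot).$$

This inequality persists, with a fixed margin, when $q^*$ is replaced by a nearby $\hat\eta$. Hence $\mu(\mathcal U^c)/\mu(B)\to0$, and the right side of (10) is negative for large $k$.

(c) Put $\delta_k=k^{-1/4}$ and $I_{n,k}=[\hat\eta-3\delta_k,\hat\eta+3\delta_k]$. Whenever this interval lies in $(0,1)$ and has positive mass, let $\nu_{n,k}$ be $F^{n,k}$ conditioned on it. The numbers $\gamma(\nu_{n,k})$ do not depend on $c$. By the Borel–Cantelli lemma, almost every $q^*$ has the following properties:

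(i) $|q^*-\gamma(\nu_{n,k})|\ge(n+k)^{-3}$ for all but finitely many pairs $(n,k)$;

(ii) for some $b_0>0$, $|q^*-i/j|\ge b_0j^{-3}$ for all integers $i$ and $j\ge1$.

Fix such a $q^*$ at which the distribution function has a finite positive derivative. In what follows, $k$ is large.

We first locate $\tilde n(k)$. Suppose that $|\hat\eta-q^*|\le3\delta_k$, and put $\lambda^2=q^*(1-q^*)/2$. The set $\{|\eta-\hat\eta|\le\lambda\delta_k\}$ has $F$-mass at least $\delta_k/K$, by differentiability at $q^*$. On this set $\mathcal K\le\delta_k^2$, by (9). On $\{|\eta-\hat\eta|>\delta_k\}$ we have $\mathcal K\ge2\delta_k^2$. Therefore

$$F^{n,k}(|\eta-\hat\eta|>\delta_k)\le\varepsilon_k:=Kk^{1/4}e^{-\sqrt k},\tag{11}$$

and hence $|\tilde q(F^{n,k})-\hat\eta|\le\delta_k+K\varepsilon_k$.

Consecutive values of $\hat\eta$ differ by at most $1/k$. Apply the last estimate with $\hat\eta$ within $1/k$ of $q^*-2\delta_k$ and of $q^*+2\delta_k$. By monotonicity, $n=\tilde n(k)$ satisfies $|\hat\eta-q^*|\le3\delta_k$. In particular, $n=O(k)$.

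For this $n$, write $\mu=F^{n,k}$ and $\nu=\nu_{n,k}$. The interval $I_{n,k}$ contains $q^*$ and has length $6k^{-1/4}$. By (ii), it contains no fraction with denominator at most $t=\lfloor k^{1/13}\rfloor$. Lemma 4 and (11) give, for some $\beta<1$ independent of $k$,

$$\gamma(\nu)\ge\tilde q(\mu)-K\varepsilon_k-K\beta^t>q^*-(n+k)^{-3}.$$

Property (i) now forces $\gamma(\nu)\ge q^*+(n+k)^{-3}$. Since $\Phi_T\ge1$, this implies $L_\rho(\nu)\le-(n+k)^{-3}$. Finally, (4), (11) and Lemma 2 yield

$$L(\mu)\le-(1-\varepsilon_k)(n+k)^{-3}+K\varepsilon_k<0.$$

Thus $n^*(k)\le\tilde n(k)$, and (a) gives equality. ∎

The proof does not say how large $k$ must be in (c). For every $k$, the threshold lies between $\tilde n(k)$ and $m(k)+\lceil d(\bar\rho)\rceil$.

## 6. Unknown transition matrix

We now drop Assumption 1. Fix a stochastic matrix $Q^*$ and a compact convex set $\mathcal Q\ni Q^*$ of stochastic matrices that vanish wherever $Q^*$ does. The posterior $\mu$ is a law on $\mathcal Q$, with any dependence between the entries. We write $|\cdot|$ for the Euclidean norm.

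**Assumption 2** *There is a set $D\subset S\setminus\{0\}$, accessible from every state under $Q^*$, such that for every known $Q\in\mathcal Q$ near $Q^*$:*

*(i) immediate stopping is optimal in $D$;*

*(ii) $z_Q(j)\le C(j)$ for all $j$, where $z_Q(j)$ is the cost, from $j$, of stopping at the first visit to $D\cup\{0\}$.*

This holds, for example, if all running costs are positive and $0$ is the only state in which both actions are optimal for $Q^*$. Indeed, take for $D$ the set where stopping is strictly better. It is accessible because stopping on $D$ has finite cost. The strict inequalities persist near $Q^*$, since with positive running costs the value is continuous in $Q$.

The gain from going on until the next visit to $D\cup\{0\}$ is

$$g(Q)=C-c-\sum_jQ_{0j}z_Q(j),$$

a rational function that is smooth near $Q^*$.

The letters are now *excursions*: paths from $0$ to $0$, possible under $Q^*$, that avoid $D\cup\{0\}$ in between. The weight $\pi_Q(e)$ is the product of the transition probabilities along $e$, and $\Phi_T(Q)=\sum_{w\in T}\pi_Q(w)$.

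Let $\bar Q$ be the mean of $\mu$, and put $\Delta=Q-\bar Q$. Define the matrix $Z=\int g'(\bar Q)[\Delta]\,\Delta\,d\mu$. Let $\xi(e)$ be the sum of $Z_{ij}/\bar Q_{ij}$ over the transitions $i\to j$ of $e$. Finally, put

$$\Gamma(\mu)=g(\bar Q)+\frac12\int g''(\bar Q)[\Delta,\Delta]\,d\mu+\sum_{|w|\ge1}\frac{\pi_{\bar Q}(w)\,\xi(w)^+}{|w|},\tag{12}$$

$$\varepsilon(\mu)=\Big|\int\Delta\otimes\Delta\otimes\Delta\,d\mu\Big|+\Big(\int|\Delta|^5d\mu\Big)^{4/5}.$$

The index $\Gamma$ depends only on the posterior mean and covariance. Its first term is the plug-in criterion, and its last term is the value of learning.

**Theorem 4** *Let Assumption 2 hold. There are $\delta,K>0$ such that, for every $\mu$ on $\mathcal Q$ with $\int|Q-Q^*|\,d\mu\le\delta$, the only optimal action in state $0$ is to continue if $\Gamma(\mu)>K\varepsilon(\mu)$, and to stop if $\Gamma(\mu)<-K\varepsilon(\mu)$.*

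*Proof.* Let $\zeta$ be the hitting time of $D$. Choose a closed ball $\mathcal U$ about $Q^*$ in $\mathcal Q$ on which Assumption 2 holds, the positive entries of $Q^*$ stay positive, and $P^Q(\zeta>t)\le K\beta^t$ for some $\beta<1$.

Each $\Phi_T$ is a sub-series of the sum over all words. That sum is a power series in the entries of $Q$ with non-negative coefficients. If $\mathcal U$ is small, it converges in an open set of matrices containing $\mathcal U$, since $Q^*$ restricted to $S\setminus D$ has spectral radius less than $1$. Hence the $\Phi_T$ and their derivatives up to order four are bounded on $\mathcal U$, uniformly in $T$.

Take $\delta$ smaller than half the radius of $\mathcal U$. Then $p:=\mu(\mathcal U^c)\le K\int|\Delta|^5d\mu$.

A tree $T$ defines the rule $\tau_T$: stop at time $\zeta$, or at an earlier return to $0$ if the word of completed excursions is not in $T$. Each excursion attempted contributes the expected gain $g(Q)$. So $J(\tau_T,Q)=C-g(Q)\Phi_T(Q)$ on $\mathcal U$. We claim that

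$$C-\hat V(\mu)=\sup_T\int_{\mathcal U}g\,\Phi_T\,d\mu+O(p^{4/5}).\tag{13}$$

Given $\tau\ge1$, replace it first by $\tau\wedge\zeta$, and then by the first visit to $D\cup\{0\}$ at or after that time. The result is a rule $\tau_T$. By Assumption 2 and the strong Markov property, neither change increases the cost for $Q\in\mathcal U$. Outside $\mathcal U$ we use $J(\tau,Q)\ge0$. This gives the upper bound in (13).

For the lower bound, use $\tau_T\wedge t$. Its cost is at most $J(\tau_T,Q)+K\beta^t$ on $\mathcal U$, and at most $Kt$ elsewhere. Take $t=\lceil p^{-1/5}\rceil$, or let $t\to\infty$ if $p=0$. This proves (13).

On all of $\mathcal Q$, the function $g\Phi_T1_{\mathcal U}$ differs from its cubic Taylor polynomial at $\bar Q$ by at most $K|\Delta|^4$. After integration the linear term vanishes, while the cubic term and the remainder are $O(\varepsilon)$. With all functions on the right evaluated at $\bar Q$,

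$$\int_{\mathcal U}g\Phi_T\,d\mu=\Phi_T\Big(g+\frac12\int g''[\Delta,\Delta]\,d\mu\Big)+\Phi_T'[Z]+\frac g2\int\Phi_T''[\Delta,\Delta]\,d\mu+O(\varepsilon).$$

Here $\Phi_T'[Z]=\sum_{w\in T}\pi_{\bar Q}(w)\xi(w)$. The length of an excursion has a geometric tail, so Lemma 3(c) applies. It shows that the series in (12) is the maximum of $\Phi_T'[Z]/\Phi_T$ over all trees.

Put $s^2=\int|\Delta|^2d\mu$. Then $|Z|\le Ks^2$, so $g(\bar Q)=\Gamma+O(s^2)$. Also $s^4\le\varepsilon$. Therefore, uniformly in $T$,

$$\int_{\mathcal U}g\Phi_T\,d\mu=\Phi_T(\bar Q)\,(\Gamma-b_T)+O(s^2|\Gamma|+\varepsilon),$$

where $b_T\ge0$, with equality for $T=T_\xi$.

Since $s^2\le K\delta$, we can choose $\delta$ so that the error term containing $s^2|\Gamma|$ is at most $|\Gamma|/2$. Recall that $\Phi_T\ge1$. By (13), $C-\hat V\ge\Gamma/2-K\varepsilon$ if $\Gamma>0$, and $C-\hat V\le\Gamma/2+K\varepsilon$ if $\Gamma<0$. The assertion follows on doubling $K$. ∎

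## 7. Examples

(a) *Dirichlet rows.* Let the rows be independent, each either known or Dirichlet. Suppose that each Dirichlet row $i$ has parameter sum $\alpha_i\ge M$.

Write $z=z_{\bar Q}$. Let $m_i$ be the expected number of visits to $i$ under $\bar Q$, from time $0$ until just before the next visit to $D\cup\{0\}$. Then $g'(\bar Q)[\Delta]=-\sum_{i,j}m_i\Delta_{ij}z(j)$. By the Dirichlet covariance formula, a transition $i\to j$ in an unknown row contributes to $\xi$ the amount

$$\frac{m_i}{\alpha_i+1}\Big(\sum_l\bar Q_{il}z(l)-z(j)\Big).$$

Here $\varepsilon=O(M^{-2})$. Under Assumption 2, for large $M$ and $\bar Q$ near $Q^*$, Theorem 4 thus settles the decision unless $\Gamma=O(M^{-2})$. The two corrections to the plug-in criterion in (12) are $O(M^{-1})$.

(b) *A task that may have to be redone.* In the repeated game, an attempt costs $c$ and fails with probability $\eta$. After a success, the task comes back with probability $r$. Let $F$ be the beta law with parameters $\nu_1,\nu_2$. Theorem 3(c) applies, so (8) is eventually exact for almost every $c\in(0,A)$.

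Theorem 4 applies to every $c\in(0,A)$, with $D=\{2\}$ and $g=A(q^*-\eta)$. Put $M=n+k+\nu_1+\nu_2$ and $q=(n+\nu_1)/M$. By (5),

$$\Gamma=A\Big[q^*-q+\frac{(1-q)\kappa(q)}{M+1}\Big],\qquad\kappa(q)=\sum_{j\ge1}\frac{r^j}j\sum_{n\ge0}p_j(n;q)\Big(\frac{jq}{1-q}-n\Big)^+.$$

The function $\kappa(q)=\max_T[-q\Phi_T'(q)/\Phi_T(q)]$ is locally Lipschitz, and $\varepsilon=O(M^{-2})$. Together with Theorem 1, this gives

$$n^*(k)=\big\lfloor a(k+\nu_2)-\nu_1+\kappa(q^*)+O(1/k)\big\rfloor+1.$$

For $q^*=1/2$ the inner sum telescopes to $j\binom{2j}j4^{-j}$, so $\kappa(1/2)=(1-r)^{-1/2}-1$. If the prior is uniform and $(1-r)^{-1/2}$ is not an integer, then

$$n^*(k)=k+\lfloor(1-r)^{-1/2}\rfloor\quad\text{for all large }k,$$

whereas $m(k)=k+1$. With $r=0.9$, for instance, one eventually accepts two more failures than the one-step rule does.

(c) *Independence is needed in Theorem 1.* Let states $1$ and $2$ be absorbing, with $c(1)=C(1)=0$ and $c(2)=C(2)=100$. Let $c=1$ and $C=4$. With prior probability $1/2$, the chain moves from $0$ to $2$ for sure. Otherwise it stays in $0$ or moves to $1$ with equal probabilities.

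At $n=0$, continuing costs more than $50$, so one must stop. At $n\ge1$ the matrix is known and continuing costs $2$, so one must continue. The two actions occur in the order opposite to that of Theorem 1(a).
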